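\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prob}[dfn]{Problem}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Linear Bound and Universal Bifurcation Diagrams for the Maximizers of the Power Received From an LED Array}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the local maximizers of the power delivered by $n$ identical light sources in a plane to a receiver in a parallel plane at distance $h$. The cost function is a sum of fractional powers of distances, for which the standard counting methods give bounds that are at least exponential in $n$. Two results are proved. First, if the sources are at least $\ell$ apart, the number of local maximizers is at most $n$ times a fixed polynomial in $h/\ell$. No symmetry, general position or non-degeneracy is assumed, and the linear order in $n$ is optimal. The proof rests on $L^2$ estimates on an infinite covering space. Second, the dependence of the maximizers on $h$ is arbitrary. Up to a horizontal scaling and an arbitrarily small error, any finite braid of branches, switched on and off at any heights in a compact range, is the complete set of non-global local maximizers of some array. In particular, the number of maximizers can follow any positive integer-valued step function of $h$, away from its jumps.
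\end{abstract}

\section{Introduction}

In optical wireless power transfer (OWPT), an array of light emitting diodes (LEDs) illuminates a solar cell, and the cell should be placed where it collects the most power. A receiver that searches by moving uphill can be caught at any local maximizer. One therefore wants to know how many local maximizers there are, and how they change with the transmitting distance.

Nguyen and Matsue \cite{NM} formulated these questions as a non-convex geometric optimization problem. They showed that the maximizer is unique when the distance is large. For symmetric arrays they used equivariant bifurcation theory to describe the branches that leave the center as the distance decreases. That description is local. It does not bound the total number of maximizers, and it does not say which bifurcation diagrams a general array can have.

The counting question is a relative of Maxwell's problem on the equilibria of $n$ point charges. For a general real exponent, fewnomial theory \cite{Kh} gives a bound $2^{O(n^2)}$ for the non-degenerate equilibria \cite{GNS}. B\'ezout-type arguments give exponential bounds for odd integer exponents and polynomial bounds for even ones \cite{Zo,EFO}. Maxwell's conjectured bound $(n-1)^2$ was recently disproved \cite{ABK}. Enciso and Peralta-Salas \cite{EP} proved finiteness, with an exponential bound, for Coulomb charges of one sign. For potentials restricted to a {\it line}, linear bounds were obtained in \cite{Du,BKLNZ}. The authors of \cite{BKLNZ} point out that counting problems for radicals become difficult from dimension two on, and list a polynomial bound in Maxwell's problem as open. Our problem is the restriction to a {\it plane} parallel to the sources. For the fractional exponents of \cite{NM}, we know of no sub-exponential bound for it in the literature.

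The question on bifurcations has counterparts for the Gaussian kernel. A sum of Gaussians can have more maximizers than terms \cite{EFR}, and blurring can create maximizers \cite{Da}. The closest result to ours is that of Enciso, Garc\'ia-Ferrero and Peralta-Salas \cite{EGP}, who used Runge approximation to make a local hot spot of a parabolic equation follow a prescribed curve. Approximation of this kind produces the desired maximizers but does not control the others. To prescribe an exact number, all further maximizers must be excluded, in the whole plane and at every height under consideration.

The contributions of this paper are the following.
\begin{itemize}
\item We prove that {\it the number of local maximizers is at most linear in the number of LEDs}, with a coefficient that is polynomial in the ratio of the transmitting distance to the LED spacing. The bound comes from a local estimate that does not involve $n$ at all.
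\item We prove that {\it every finite pattern of branches occurs}, with no additional maximizers except the global one. In particular, uniqueness of the local maximizer can be lost and regained any number of times as the distance decreases.
\end{itemize}

Section \ref{setting} states the problem. Section \ref{results} contains the two theorems and their proofs. Section \ref{examples} discusses particular configurations, and Section \ref{concl} lists what remains open.

\section{Problem Setting}
\label{setting}

\subsection{Problem Description}

We identify both planes with $\C$. Throughout, $m>2$ is a real number and $s=m/2$. Given distinct {\it sources} $a_1,\dots,a_n\in\C$ and a height $h>0$, put
\begin{equation}
\label{f}
f(z,h)=\sum_{k=1}^n\left(|z-a_k|^2+h^2\right)^{-s}.
\end{equation}
Gradients, Hessians and critical points always refer to the planar variable, with $h$ fixed. Let $M(h)$ be the number of local maximizers of $f(\cdot,h)$, strict or not. The sources are called {\it $\ell$-separated} if $|a_i-a_j|\ge\ell$ whenever $i\ne j$.

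\begin{prob}
\label{prob}
How large can $M(h)$ be, and in which ways can the set of local maximizers depend on $h$?
\end{prob}

\subsection{Motivating Example}

Suppose that identical LEDs of Lambertian order $m_l$ face a solar cell in a parallel plane. In the line-of-sight model of \cite{NM}, the received power is a constant multiple of $h^{m-2}f(z,h)$ with $m=m_l+3$. That paper takes $3<m<4$, and our assumption $m>2$ covers every Lambertian order. Separation is automatic in this application, because LED packages cannot overlap.

\section{Main Results}
\label{results}

\subsection{A linear bound for the number of maximizers}

\begin{thm}
\label{thm-linear}
There is a constant $C=C(m)$ with the following property. For {\bf any} $\ell$-separated sources and {\bf any} $h>0$, the function $f(\cdot,h)$ has at most $C(1+h/\ell)^{208}$ critical points within distance $h$ of any given source. Consequently,
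\begin{equation*}
M(h)\le C\left(1+h/\ell\right)^{208}\,n .
\end{equation*}
\end{thm}

We have not tried to reduce the exponent. The second assertion follows from the first, since
\begin{equation*}
\Delta\,(|z|^2+h^2)^{-s}=4s\,(s|z|^2-h^2)(|z|^2+h^2)^{-s-2}
\end{equation*}
is positive for $|z|\ge h$, so that every local maximizer is within distance $h$ of a source.

By scaling, and by decreasing $\ell$ if necessary, we assume that $h=1$ and $\ell\le1$. In this subsection $c$ and $C$ denote positive constants that depend only on $m$. Counting sources in dyadic annuli gives
\begin{equation}
\label{packing}
\sum_{k:\,|a_k-y|\ge r}|a_k-y|^{-p}\le C\ell^{-2}r^{2-p}
\qquad (y\in\C,\ r\ge\ell/2,\ p=m,m+1).
\end{equation}

We complexify the problem. For $\xi=(z,\zeta)\in\C^2$ let
\begin{equation*}
q_k(\xi)=(z-a_k)(\zeta-\bar a_k)+1,\qquad \nabla q_k=(\zeta-\bar a_k,\;z-a_k),
\end{equation*}
and let $Z$ be the union of the conics $\{q_k=0\}$. Let $\pi:X\to\C^2\setminus Z$ be the universal covering, with the Euclidean metric and volume $dV$ lifted to $X$. Functions of $\xi$ are also regarded as functions on $X$. Fix a lift of the real plane $\{\zeta=\bar z\}$, and choose the branches of $\log q_k$ that are real on it. Define a holomorphic map $F:X\to\C^2$ by
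\begin{equation*}
F=\sum_{k=1}^nT_k,\qquad T_k=q_k^{-s-1}\nabla q_k .
\end{equation*}
The critical points of $f$ are the zeros of $F$ on the lifted real plane. Since $s$ is real, $|T_k|=|q_k|^{-s-1}|\nabla q_k|$ on every sheet.

In two complex variables, upper bounds for a map do not control the number of its zeros \cite{CS}. We shall use a lower bound near $Z$ as well. The behavior at the complex zeros of the distance functions also underlies the finiteness proof in \cite{EP}. Our argument has three steps.
\begin{enumerate}
\item On every sheet, $|F|$ is large on the boundary of a thin neighborhood of $Z$.
\item Such a lower bound controls a weighted count of the zeros of $F$, for any suitable plurisubharmonic weight.
\item Although there are infinitely many sheets, there is a weight that is large near a given real point and has a controlled integral over all sheets.
\end{enumerate}

\subsubsection{Step 1 in the proof of Theorem \ref{thm-linear}}

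Put $\delta=c_0\ell^3$, where $c_0=c_0(m)>0$ is small, and
\begin{equation*}
\D=\{\xi\in\C^2:\ |q_k(\xi)|>\delta\ \text{ for all }k\}.
\end{equation*}

\begin{lem}
\label{lem-shell}
If $c_0$ is small enough, then
\begin{align}
|F|&\ge c\,\ell\,\delta^{-s-1} &&\text{on }\pi^{-1}(\partial\D),\label{lower}\\
\|DF\|&\le C(1+|\xi|)^2\delta^{-s-2} &&\text{on }\pi^{-1}(\D).\label{upper}
\end{align}
\end{lem}

\begin{proof}
Write $z=u+v$ and $\bar\zeta=u-v$ with $u,v\in\C$. Then
\begin{align}
q_k&=|u-a_k|^2-|v|^2+1+2i\im\big(v\,\overline{(u-a_k)}\big),\label{quv}\\
|\nabla q_k|^2&=2|u-a_k|^2+2|v|^2.\notag
\end{align}
Let $v'=tv$, with $t\in[0,1]$ chosen so that $|v'|^2=\max\{|v|^2-1,0\}$. Set $\alpha_k=|u+v'-a_k|$ and $\beta_k=|u-v'-a_k|$. The product $\alpha_k\beta_k$ is the modulus of $|u-a_k|^2-|v'|^2+2i\im(v'\overline{(u-a_k)})$. Comparing real and imaginary parts with (\ref{quv}), we get
\begin{equation}
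\label{two-points}
|q_k|\ge\alpha_k\beta_k,\qquad |\nabla q_k|^2\le\alpha_k^2+\beta_k^2+2 .
\end{equation}
Call the index $k$ {\it near} if $\min\{\alpha_k,\beta_k\}<\ell/2$, and {\it far} otherwise. By separation, at most two indices are near.

For far indices, (\ref{two-points}) gives $1+|\nabla q_k|\le C\ell^{-2}|q_k|$. By (\ref{packing}),
\begin{equation*}
\sum_{\rm far}|q_k|^{-s}\le\sum_{\rm far}(\alpha_k^{-m}+\beta_k^{-m})\le C\ell^{-2s}.
\end{equation*}
Since $\|DT_k\|\le C|q_k|^{-s-2}|\nabla q_k|^2+|q_k|^{-s-1}$, it follows that
\begin{equation}
\label{far}
\sum_{\rm far}|T_k|\le C\ell^{-2s-2},\qquad \sum_{\rm far}\|DT_k\|\le C\ell^{-2s-4}.
\end{equation}
A near index satisfies $|u-a_k|\le|v|+1$, so
\begin{equation}
\label{near}
|\nabla q_k|\le C(1+|v|)\le C(1+|\xi|).
\end{equation}
Inequalities (\ref{far}) and (\ref{near}) prove (\ref{upper}).

Now let $\xi\in\partial\D$, and choose $i$ with $|q_i|=\delta$. Since $\delta<\ell^2/4$, the index $i$ is near. Moreover $|\nabla q_i|^2\ge2|q_i-1|\ge1$, so $|T_i|\ge\delta^{-s-1}$. We claim that
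\begin{equation}
\label{no-cancel}
\Big|\sum_{\rm near}T_k\Big|\ge c\,\ell\,|T_i| .
\end{equation}
We may assume that there is a second near index $j$. By (\ref{near}) and $|\nabla q_i|\ge\max\{1,|v|\}$, we have $|\nabla q_j|\le C|\nabla q_i|$. If $|q_j|\ge\ell/10$, this gives $|T_j|\le|T_i|/2$ for small $c_0$, and (\ref{no-cancel}) holds.

Otherwise $|q_i|,|q_j|\le\ell/10$. A rigid motion of the plane acts isometrically on $\C^2$, so we may take $a_i=-b$ and $a_j=b$ with $b\ge\ell/2$. The difference and the sum of $q_i$ and $q_j$ give
\begin{equation*}
|z+\zeta|\le1/5,\qquad |z\zeta+b^2+1|\le1/10 .
\end{equation*}
Hence $|(z-\zeta)^2-4(b^2+1)|<1$. Therefore $|z-\zeta|\ge\sqrt{b^2+1}$, and both gradients have norm at most $C\sqrt{b^2+1}$. It follows that
\begin{equation*}
|\det(\nabla q_i,\nabla q_j)|=2b\,|z-\zeta|\ge c\,\ell\,|\nabla q_i||\nabla q_j| .
\end{equation*}
Thus $|T_i+T_j||T_j|\ge|\det(T_i,T_j)|\ge c\,\ell\,|T_i||T_j|$, which is (\ref{no-cancel}).

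We conclude that $|F|\ge c\,\ell\,\delta^{-s-1}-C\ell^{-2s-2}$, with $c$ and $C$ independent of $c_0$. Since $\ell\delta^{-s-1}\ge c_0^{-s-1}\ell^{-2s-2}$, inequality (\ref{lower}) follows for small $c_0$.
\end{proof}

\subsubsection{Step 2 in the proof of Theorem \ref{thm-linear}}

The next lemma is a variant of the classical Lelong--Jensen inequality (see \cite[Chapter III]{DeBook}).

\begin{lem}
\label{lem-jensen}
Let $Y\subset X$ be open, let $\psi\ge0$ be continuous and plurisubharmonic on $Y$, and let $\tau>0$. Suppose that $\supp\psi\cap\{|F|\le\tau\}$ is a compact subset of $Y$. Then the zeros of $F$ in $\{\psi>0\}$ are isolated, and
\begin{equation*}
\sum_{x\in Y,\ F(x)=0}\psi(x)\le C\tau^{-4}\int_Y\psi\,|\det DF|^2\,dV .
\end{equation*}
\end{lem}

\begin{proof}
Suppose that an irreducible component $\Gamma$ of $Y\cap\{F=0\}$ has positive dimension and meets $\{\psi>0\}$. Then $\psi|_\Gamma$ has compact support and attains a positive maximum. By the maximum principle it is constant, so $\Gamma$ is compact. The coordinates $z$ and $\zeta$ are then constant on $\Gamma$, which is impossible because $\pi$ is locally injective. This proves the first assertion.

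Fix a smooth convex function $\vartheta$ that is constant on $(-\infty,-1]$ and satisfies $\vartheta(t)=t$ for $t\ge0$. For $r>0$ and $w\in\C^2$ set
\begin{equation*}
U_r(w)=\log r+\vartheta\big(\log(|w|/r)\big).
\end{equation*}
This function is smooth and plurisubharmonic in $w$, is nondecreasing in $r$, and equals $\log|w|$ for $|w|\ge r$. With $dd^c$ suitably normalized, $(dd^cU_r)^2$ is a probability measure supported in $\{|w|\le r\}$, with density at most $Cr^{-4}$. For $r<\tau$,
\begin{equation*}
(dd^cU_\tau)^2-(dd^cU_r)^2=dd^c\Theta,\qquad \Theta=(U_\tau-U_r)\,dd^c(U_\tau+U_r).
\end{equation*}
The form $\Theta$ is smooth, nonnegative and supported in $\{|w|\le\tau\}$. The compactness assumption allows integration by parts, which gives
\begin{equation*}
\int_Y\psi\,F^*(dd^cU_\tau)^2-\int_Y\psi\,F^*(dd^cU_r)^2=\int_Ydd^c\psi\wedge F^*\Theta\ge0 .
\end{equation*}
The first integral is at most $C\tau^{-4}\int_Y\psi|\det DF|^2dV$. A holomorphic map between manifolds of equal dimension sends each neighborhood of an isolated zero onto a neighborhood of $0$. Hence, as $r\to0$, each isolated zero $x$ contributes at least $\psi(x)-o(1)$ to the second integral. Applying this to any finite set of zeros proves the lemma.
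\end{proof}

\subsubsection{Step 3 in the proof of Theorem \ref{thm-linear}}

We count the critical points in the disc $|z-a_1|\le1$. Let $C_0=C_0(m)$ be large.

Suppose first that every other source is farther than $C_0\ell^{-2}$ from $a_1$. Let $\tilde f$ be the sum in (\ref{f}) without its first term. By (\ref{packing}), the first and second derivatives of $\tilde f$ are at most $C/C_0$ on the disc. The critical points are the fixed points of
\begin{equation*}
z\mapsto a_1+m^{-1}(1+|z-a_1|^2)^{s+1}\nabla\tilde f(z).
\end{equation*}
For large $C_0$ this map has Lipschitz constant less than one on the disc, so there is at most one critical point.

From now on we assume that $|a_2-a_1|\le C_0\ell^{-2}$. Place the origin at an arbitrary point of the disc, and let $o$ be the corresponding point of the lifted real plane. It suffices to bound the number of zeros of $F$ in a ball about $o$ whose radius is an absolute constant. By (\ref{quv}), $\re q_k\ge7/8$ for $|\xi|\le1/2$. This ball therefore lies in $\D$, and it lifts to a ball $B\subset X$ centered at $o$.

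We use two classical facts. First, a covering of a Stein manifold is Stein \cite{St}, so $X$ is Stein. Second, we use the $L^2$ estimate of H\"ormander \cite{Ho}, in the version for K\"ahler manifolds and singular weights due to Demailly \cite{De82}. Since $dz\wedge d\zeta$ trivializes the canonical bundle of $X$, it reads as follows. {\it Let $\varphi$ be plurisubharmonic on $X$, with $i\partial\bar\partial\varphi\ge\gamma\,i\partial\bar\partial|\xi|^2$ for a continuous function $\gamma>0$. If $\eta$ is a $\bar\partial$-closed $(0,1)$-form, then $\bar\partial u=\eta$ has a solution with}
\begin{equation*}
\int_X|u|^2e^{-\varphi}dV\le C\int_X\gamma^{-1}|\eta|^2e^{-\varphi}dV,
\end{equation*}
{\it provided that the right side is finite. The constant is absolute.} For earlier work on square-integrable holomorphic functions on infinite coverings, see \cite{GHS}.

\begin{lem}
\label{lem-peak}
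There are an absolute constant $r_0>0$ and a holomorphic function $g_0$ on $X$ such that $|g_0|\ge1/2$ on the ball of radius $r_0$ about $o$, and
\begin{equation}
\label{L2}
\int_X|g_0|^2(1+|\xi|)^{-8}\,dV\le C .
\end{equation}
\end{lem}

\begin{proof}
Let $\chi$ be a fixed smooth cutoff, supported in $B$ and equal to $1$ near $o$. Apply the $L^2$ estimate with
\begin{equation*}
\eta=\bar\partial\chi,\qquad \varphi=4\log|\xi|+2\log(1+|\xi|^2),\qquad \gamma=(1+|\xi|^2)^{-2}.
\end{equation*}
The solution $u$ is holomorphic near $o$. It vanishes at $o$, because $|\xi|^{-4}$ is not integrable there. Thus $g_0=\chi-u$ is holomorphic, satisfies (\ref{L2}), and has $g_0(o)=1$. The mean value inequality and Cauchy's estimates on $B$ give $r_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-linear}]
We first show that
\begin{equation}
\label{proper}
|q_1q_2|\ge c\,\ell^8(1+|\xi|)\qquad\text{on }\overline\D .
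\end{equation}
Take $C_1=C_1(m)$ large. For $|\xi|\le C_1\ell^{-2}$, the claim follows from $|q_1q_2|\ge\delta^2$. For larger $|\xi|$, assume by symmetry that $|\zeta|\ge|z|$. One of the indices $k=1,2$ has $|z-a_k|\ge\ell/2$, and also $|\zeta-\bar a_k|\ge|\xi|/2$. For this index, $|q_k|\ge\ell|\xi|/4-1\ge\ell|\xi|/8$. The other factor is at least $\delta$, so (\ref{proper}) holds.

On $B$ we have $|q_1q_2|\le C_2\ell^{-4}$ for some $C_2=C_2(m)$. Define
\begin{equation*}
g=g_0\left(\frac{C_2\ell^{-4}}{q_1q_2}\right)^{8},\qquad \psi=\max\{|g|^2-1/8,\,0\},\qquad Y=\pi^{-1}(\D).
\end{equation*}
Then $\psi$ is plurisubharmonic, and $\psi\ge1/8$ on the ball of radius $r_0$ about $o$. By (\ref{proper}),
\begin{equation}
\label{g}
|g|^2\le C\ell^{-192}(1+|\xi|)^{-16}|g_0|^2\qquad\text{on }\pi^{-1}(\overline\D).
\end{equation}

Next we check that $\Sigma=\pi^{-1}(\overline\D)\cap\{|g|^2\ge1/8\}$ is compact. In this paragraph only, constants may depend on the sources. For $\xi\in\overline\D$, the ball of radius $c'/(1+|\xi|)$ about $\xi$ misses $Z$, so it lifts to every sheet. The mean value inequality and (\ref{L2}) give $|g_0|^2\le C'(1+|\xi|)^{12}$ over $\overline\D$. By (\ref{g}), $\pi(\Sigma)$ is bounded. Suppose that a sequence in $\Sigma$ has no convergent subsequence. We may assume that its projections converge, and that its points lie on distinct sheets over a small ball about the limit. The values $|g_0|$ are bounded below along the sequence. By the mean value inequality, each of these sheets contributes a fixed positive amount to (\ref{L2}), which is a contradiction.

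Let $\tau$ be half of the right side of (\ref{lower}). The compact set $\Sigma\cap\{|F|\le\tau\}$ misses $\pi^{-1}(\partial\D)$, so Lemma \ref{lem-jensen} applies. By (\ref{upper}), (\ref{g}) and (\ref{L2}), the number of zeros of $F$ within distance $r_0$ of $o$ is at most
\begin{equation*}
C\tau^{-4}\int_Y|g|^2\|DF\|^4dV
\le C(\ell\delta)^{-4}\ell^{-192}\int_X\frac{|g_0|^2\,dV}{(1+|\xi|)^{8}}\le C\ell^{-208}.
\end{equation*}
A bounded number of such balls covers the disc $|z-a_1|\le1$.
\end{proof}

\begin{cor}
\label{cor-all}
If $n\ge2$ sources are $\ell$-separated and have diameter $L$, then $M(h)\le C(L/\ell)^{208}\,n$ for all $h>0$.
\end{cor}

\begin{proof}
For $h\le\sqrt{m+1}\,L$, use Theorem \ref{thm-linear}. For larger $h$ we follow \cite{NM}. All critical points lie in the convex hull of the sources. The $k$th term of $f$ has a negative definite Hessian wherever $(m+1)|z-a_k|^2<h^2$. Hence $f$ is strictly concave on the hull, and $M(h)=1$.
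\end{proof}

\subsection{Realization of arbitrary bifurcation diagrams}

Let $J\subset(0,\infty)$ be a compact interval. A {\it diagram} over $J$ consists of continuous curves $\gamma_1,\dots,\gamma_k:J\to\C$, with $k\ge1$ and $\gamma_i(h)\ne\gamma_j(h)$ for $i\ne j$, together with nonempty closed sets $I_1,\dots,I_k\subset J$. The curves may form any braid. The set $I_j$ lists the heights at which the $j$th branch is to be present. Fix any $\varepsilon>0$ so small that the closed discs
\begin{equation*}
B_j(h)=\{y\in\C:\ |y-\gamma_j(h)|\le\varepsilon\},\qquad j=1,\dots,k,
\end{equation*}
are disjoint for each $h\in J$.

\begin{thm}
\label{thm-universal}
For {\bf any} diagram and every sufficiently small $\sigma>0$, there is a finite set of sources such that the following statements hold for {\bf all} $h\in J$.
\begin{enumerate}
\item[(a)] If $h\in I_j$, then $f(\cdot,h)$ has exactly one local maximizer in $\sigma B_j(h)$, and it is non-degenerate.
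\item[(b)] If $\dist(h,I_j)\ge\varepsilon$, then $f(\cdot,h)$ has no local maximizer in $\sigma B_j(h)$.
\item[(c)] Outside the discs $\sigma B_j(h)$, the function $f(\cdot,h)$ has exactly one local maximizer. It is non-degenerate, and it is the unique global maximizer.
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor-step}
Let $M_0:J\to\{1,2,\dots\}$ be a step function with finitely many jumps, and let $\varepsilon>0$. Then some finite set of sources satisfies $M(h)=M_0(h)$ for every $h\in J$ at distance at least $\varepsilon$ from the jumps.
\end{cor}

\begin{proof}
If $M_0\equiv1$, take a single source. Otherwise take $k=\max M_0-1$ well separated constant curves, and let $I_j$ be the closure of $\{M_0\ge j+1\}$.
\end{proof}

The proof of Theorem \ref{thm-universal} has four steps.
\begin{enumerate}
\item The diagram is realized by a family of polynomials with leading term $\re y^N$.
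\item The lower order terms are produced, near the origin, by a signed density of sources.
\item The leading term is produced by a nonnegative density with only one non-degenerate peak.
\item The two densities are added at different scales and replaced by identical point sources.
\end{enumerate}

To pass from one step to the next we need a property that is stable under perturbation. Call a point a {\it candidate} for a $C^2$ function if the gradient vanishes there and the Hessian is negative semidefinite. Every local maximizer is a candidate.

\begin{dfn}\rm
Let $u(\cdot,h)$, $h\in J$, be a continuous family of $C^2$ functions, and let $E\subset\C$ contain all the discs $B_j(h)$. We say that $u$ {\it realizes the diagram on $E$} if, for each $h\in J$:
\begin{itemize}
\item all candidates in $E$ are interior to the discs $B_j(h)$;
\item $B_j(h)$ contains no candidate when $\dist(h,I_j)\ge\varepsilon$;
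\item $B_j(h)$ contains exactly one candidate when $h\in I_j$, and it is non-degenerate.
\end{itemize}
\end{dfn}

For compact $E$, this property survives perturbations whose first and second derivatives are small on $E$, uniformly in $h$. Indeed, limits of candidates are candidates, and a non-degenerate maximizer persists and is locally unique. The uniformity follows from the compactness of $J$, $I_j$ and $\{h\in J:\dist(h,I_j)\ge\varepsilon\}$.

In the rest of this subsection $N=2k+1$, and all limits and estimates are uniform in $h\in J$. We write
\begin{equation*}
P_h(z)=\frac{m-2}{2\pi}\,h^{m-2}(|z|^2+h^2)^{-s}.
\end{equation*}
This kernel has integral one, and $P_h(z)=h^{-2}P_1(z/h)$. In particular, for $\phi\in C_c^\infty(\C)$, the function $P_t*\phi$ and all its derivatives converge uniformly to those of $\phi$ as $t\to0$.

\subsubsection{Step 1 in the proof of Theorem \ref{thm-universal}}

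\begin{lem}
\label{lem-model}
There are continuous functions $c_1,\dots,c_{N-1}:J\to\C$ and $c_*:J\to\R$ such that
\begin{equation}
\label{model}
u(y,h)=\re\Big(y^N+\sum_{j=1}^{N-1}c_j(h)y^j\Big)+c_*(h)|y|^2
\end{equation}
realizes the diagram on $\C$. This remains true after a uniformly small continuous change of the coefficients.
\end{lem}

\begin{proof}
Put $Q_h(y)=\prod_j(y-\gamma_j(h))$ and $b_j(h)=\dist(h,I_j)$. Let $p_h$ be the Hermite interpolation polynomial of degree at most $2k-1$ with
\begin{equation*}
p_h(\gamma_j)=\bar\gamma_j+b_j,\qquad p_h'(\gamma_j)=0 .
\end{equation*}
For a large number $\Lambda$, define $\Phi_h$ by $\Phi_h'=\Lambda Q_h^2+p_h$ and $\Phi_h(0)=0$. The function $\re\Phi_h(y)-|y|^2/2$, multiplied by $N/\Lambda$, has the form (\ref{model}). Before this multiplication its Hessian has the eigenvalues $-1\pm|\Phi_h''|$. Its candidates are therefore given by
\begin{equation}
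\label{cand}
\Phi_h'(y)=\bar y,\qquad|\Phi_h''(y)|\le1 .
\end{equation}
These conditions are familiar from the study of zeros of harmonic polynomials \cite{KS}.

Outside fixed neighborhoods of the points $\gamma_j$, the quotient $(|p_h|+|y|)/|Q_h|^2$ is bounded. Hence all solutions of (\ref{cand}) tend to the set $\{\gamma_1,\dots,\gamma_k\}$ as $\Lambda\to\infty$. Near $\gamma_j$, put $w=y-\gamma_j$ and $A=Q_h'(\gamma_j)^2\ne0$. Then
\begin{equation*}
\Phi_h''=2\Lambda Aw(1+e_1),\qquad \Phi_h'-\bar y=b_j-\bar w+\Lambda Aw^2(1+e_2),
\end{equation*}
with $e_1,e_2=O(|w|+\Lambda^{-1})$. For large $\Lambda$, both errors are at most $1/10$ at every candidate. So (\ref{cand}) implies
\begin{equation*}
\Lambda|A||w|\le\tfrac59,\qquad |b_j-\bar w|\le\tfrac{11}{18}|w| .
\end{equation*}
Thus $|w|<\varepsilon/2$ and $b_j\le2|w|<\varepsilon$ when $\Lambda$ is large. If $b_j=0$, then $w=0$. In that case $\gamma_j$ is indeed a critical point, with Hessian $-I$. This proves the first assertion.

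For coefficients in a bounded set, all critical points of (\ref{model}) lie in a fixed disc, because $N\ge3$. The second assertion follows from stability on that disc.
\end{proof}

\subsubsection{Step 2 in the proof of Theorem \ref{thm-universal}}

\begin{lem}
\label{lem-local}
There is $K>0$ such that, for every small $\sigma>0$, some real function $\nu\in C_c^\infty(\C)$ has the following properties. Put
\begin{equation*}
v(w,h)=\re w^N+(P_h*\nu)(w).
\end{equation*}
Then $v(\sigma y,h)$ realizes the diagram on $\{|y|\le K\}$, and $|\nabla v|\ge|w|^{N-1}$ for $|w|\ge K\sigma$.
\end{lem}

\begin{proof}
Let $j\ge1$, and let $\rho$ be a smooth complex function with compact support in $(1,2)$. The convolution of $P_h$ with $\rho(|a|)a^j$ transforms like $w^j$ under rotations. Its Taylor expansion is therefore $\tilde c_j(h)w^j+O(|w|^{j+2})$. Differentiating under the integral gives
\begin{equation*}
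\tilde c_j(h)=\kappa_j\,h^{m-2}\int_1^2\rho(r)\,r^{2j+1}(r^2+h^2)^{-s-j}dr,\qquad\kappa_j>0 .
\end{equation*}
These functions are dense in $C(J,\C)$. To see this, let a finite measure $\omega$ on $J$ annihilate all of them. Then $\int h^{m-2}(t+h^2)^{-s-j}d\omega(h)$ vanishes for $1<t<4$, and so for all $t>0$ by analyticity. The expansion at $t=\infty$ shows that $h^{m-2}\omega$ annihilates every polynomial in $h^2$. Hence $\omega=0$.

Likewise, for real $\rho$, the convolution of $P_h$ with $\rho(|a|)$ has the expansion ${\rm const}+\tilde c_*(h)|w|^2+O(|w|^4)$, where $\tilde c_*(h)=\frac14\int\rho(|a|)\Delta P_h(a)\,da$. If $\omega$ annihilates all these $\tilde c_*$, the real-analytic function $\int P_h\,d\omega(h)$ is harmonic on an annulus, and hence on $\C$. It tends to zero at infinity, so it vanishes. As before, $\omega=0$. Thus the functions $\tilde c_*$ are dense in $C(J,\R)$.

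By Lemma \ref{lem-model}, we can now fix densities $\nu_j=\re(\rho_j(|a|)a^j)$ and $\nu_*=\rho_*(|a|)$ whose coefficients $\tilde c_j,\tilde c_*$ define a family $u$ of the form (\ref{model}) that realizes the diagram on $\C$. Set
\begin{equation*}
\nu=\sum_{j=1}^{N-1}\sigma^{N-j}\nu_j+\sigma^{N-2}\nu_* .
\end{equation*}
On the whole plane, $|\nabla P_h*\nu_j|\le C|w|^{j-1}$ and $|\nabla P_h*\nu_*|\le C|w|$, with $C$ independent of $\sigma$. Hence, for $K\ge1$,
\begin{equation*}
|\nabla v|\ge(N-C'/K)|w|^{N-1}\qquad\text{when }|w|\ge K\sigma .
\end{equation*}
Fix $K$ so large that $N-C'/K\ge1$ and all the discs $B_j(h)$ lie in $\{|y|<K\}$. As $\sigma\to0$, the functions $\sigma^{-N}(v(\sigma y,h)-v(0,h))$ converge to $u$ in $C^2$ on $\{|y|\le K\}$. Stability finishes the proof.
\end{proof}

\subsubsection{Step 3 in the proof of Theorem \ref{thm-universal}}

Cutting off $\re z^N$ radially creates $N$ peaks. We join them by a thin tilted ridge, so that only one survives. The ridge has small mass, which lets us cancel its effect at the origin.

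\begin{lem}
\label{lem-background}
There are $R>2$ and a nonnegative function $\phi\in C_c^\infty(\C)$, supported in $\{|z|\le R+3\}$, with the following properties.
\begin{enumerate}
\item[(i)] The only candidate of $\phi$ in $0<|z|\le R+2$ is $z=1$. It is non-degenerate, and $\phi(1)>\phi(0)=4$.
\item[(ii)] $\phi\ge1$ for $|z|\le R+2$. For $|z|\ge R+2$, the function $\phi$ is radial, nonincreasing and at most $1$.
\item[(iii)] As $t\to0$, uniformly for $|z|\le1/4$,
\begin{equation*}
\big|\nabla^i\big(P_t*\phi-\re z^N\big)\big|\le o(1)\,(|z|+t)^{N-i},\qquad i=1,2 .
\end{equation*}
\end{enumerate}
\end{lem}

\begin{proof}
Write $z=re^{i\theta}$, and let $R$ and $\lambda$ be large parameters. Choose smooth functions as follows.
\begin{itemize}
\item $G(r)=r^N$ for $r\le1/2$, and $G'>0$ on $(0,1)$. Moreover $G(1)=1$, $G''(1)<0$, $G'<0$ on $(1,R+1)$, and $G=0$ for $r\ge R+1$. On $[0,2]$ it does not depend on $R$.
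\item $H(r)=4$ for $r\le R$, $H'<0$ on $(R,R+3)$, and $H=0$ for $r\ge R+3$. Moreover $H(R+1)=3$ and $H(R+2)=1$.
\item $b(t)=\exp(-t^2/(1-t^2))$ for $|t|<1$, and $b(t)=0$ otherwise.
\item $A(\theta)=2N^2(2+\cos\theta)$.
\end{itemize}
Define
\begin{equation*}
\phi=H(r)+G(r)\cos N\theta+A(\theta)\,b(\lambda(r-1))+\chi,
\end{equation*}
where the smooth real function $\chi$, supported in $1/2<r<3/4$, is chosen next.

The function $\phi_1=\phi-4-G\cos N\theta$ is bounded and vanishes for $r\le1/2$. We require
\begin{equation}
\label{moments}
\int_\C\phi_1(a)\,|a|^{-m}a^{-\alpha}\bar a^{-\beta}\,da=0
\end{equation}
for all integers $\alpha,\beta\ge0$ with $1\le\alpha+\beta\le N$. The contributions of $H-4$ and of the ridge $Ab$ to these integrals tend to zero as $R,\lambda\to\infty$. The test functions are linearly independent on the annulus $1/2<r<3/4$, and conjugation permutes them. So (\ref{moments}) can be solved with $\chi$ in a fixed finite-dimensional space of real functions, and with $\chi\to0$. Fix $R$ and $\lambda$ so large that $|\chi|\le1$ and $|\nabla\chi|<|\nabla(G\cos N\theta)|$ on the closure of that annulus, and that the estimates below hold. Property (ii) is then immediate.

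We check (i). There is no critical point with $1/2\le r\le3/4$ or with $R+1\le r\le R+2$. Consider any other critical point with $0<r<R+1$ and $|r-1|\ge1/\lambda$. It has $\cos N\theta=\pm1$. The value $+1$ is impossible, because $H'+G'\ne0$. The value $-1$ gives $\phi_{\theta\theta}>0$, so the point is not a candidate.

On the ridge put $t=\lambda(r-1)$. Here $G''<0$ and
\begin{equation*}
\phi_r=G'(r)\cos N\theta+\lambda A(\theta)b'(t).
\end{equation*}
Fix $t_0<1$ such that $b''>0$ for $t_0\le|t|<1$. For $0<|t|\le t_0$ we have $|\phi_r|\ge c\lambda|t|-C|t|/\lambda>0$. For $t_0\le|t|<1$, the numbers $G'$ and $b'$ are nonzero and have the same sign. So $\phi_r=0$ forces $\cos N\theta<0$, and then
\begin{equation*}
\phi_{rr}=G''\cos N\theta+\lambda^2Ab''>0 .
\end{equation*}
It remains to consider the circle $r=1$. There $\phi_r=0$ and $\phi_\theta=-N\sin N\theta-2N^2\sin\theta$. Since $|\sin N\theta|\le N|\sin\theta|$, the only critical points are $\theta=0$ and $\theta=\pi$. At $\theta=\pi$ we have $\phi_{\theta\theta}>0$. At $\theta=0$ we have $\phi_{rr}<0$, $\phi_{\theta\theta}<0$, $\phi_{r\theta}=0$ and $\phi=5+6N^2$. This proves (i).

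For (iii) we treat the three terms of $\phi=4+G\cos N\theta+\phi_1$ separately. The constant is preserved by $P_t$. The difference $P_t*(G\cos N\theta)-G\cos N\theta$ tends to zero in $C^N$. It vanishes to order $N$ at the origin, because it contains only the angular frequencies $\pm N$. Its derivatives of order $i$ are therefore $o(1)|z|^{N-i}$. Finally, $P_t*\phi_1$ is a constant multiple of $t^{m-2}\Omega(z,t)$, where
\begin{equation*}
\Omega(z,t)=\int\phi_1(a)|a|^{-m}\left(\Big(1-\frac za\Big)\Big(1-\frac{\bar z}{\bar a}\Big)+\frac{t^2}{a\bar a}\right)^{-s}da .
\end{equation*}
The function $\Omega$ is smooth for $|z|<1/2$ and $t\in\R$. By (\ref{moments}), its Taylor terms of degrees $1,\dots,N$ in $(z,\bar z,t)$ vanish at the origin. So $|\nabla^i\Omega|\le C(|z|+t)^{N+1-i}$ for $i=1,2$, $|z|\le1/4$ and $0<t\le1$. This proves (iii).
\end{proof}

\subsubsection{Step 4 in the proof of Theorem \ref{thm-universal}}

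\begin{proof}[Proof of Theorem \ref{thm-universal}]
Fix $K,\sigma,\nu$ from Lemma \ref{lem-local} and $R,\phi$ from Lemma \ref{lem-background}. For small $\eta>0$ define
\begin{equation*}
\mu(a)=\eta^{-N}\phi(\eta a)+\nu(a)
\end{equation*}
and
\begin{equation*}
W(w,h)=(P_h*\mu)(w)=\eta^{-N}(P_{\eta h}*\phi)(\eta w)+(P_h*\nu)(w).
\end{equation*}
For small $\eta$ we have $\mu\ge2\eta^{-N}$ on the support of $\nu$. Hence $\mu\ge0$ everywhere. We locate the candidates of $W$ in three regions.

{\it The region $|\eta w|\le1/4$.} By Lemma \ref{lem-background}(iii),
\begin{equation*}
|\nabla^i(W-v)|\le o(1)(1+|w|)^{N-i},\qquad i=1,2,
\end{equation*}
as $\eta\to0$. By Lemma \ref{lem-local}, for small $\eta$ the family $W(\sigma y,h)$ realizes the diagram on $\{|y|\le K\}$, and $W$ has no critical point with $K\sigma\le|w|\le1/(4\eta)$.

{\it The region $1/4\le|\eta w|\le R+2$.} Since $N\ge3$, the functions $\eta^NW(z/\eta,h)$ converge to $\phi$ in $C^2$ on the whole plane. By Lemma \ref{lem-background}(i), $W$ has exactly one candidate in this region. It is non-degenerate, and its value exceeds all values of $W$ on $\{|w|\le K\sigma\}$.

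{\it The region $|\eta w|\ge R+2$.} Consider the line through $w$ perpendicular to $w$. Let $a$ lie on the side away from the origin, and let $a'$ be its mirror image. Then $|a|\ge|w|$ and $|a'|\le|a|$. By Lemma \ref{lem-background}(ii), $\mu(a')\ge\mu(a)$, and the inequality is strict when $a'$ is near the origin. The radial derivative of $W$ at $w$ is the integral of $\mu(a)-\mu(a')$ over this half-plane against a positive kernel. It is therefore negative, and the region contains no candidate.

Fix such an $\eta$, and let $E=\{|w|\le(R+3)/\eta\}$. Choose sets of $n$ distinct sources in $E$ whose empirical measures converge weakly to $\mu\,da/\int\mu$ as $n\to\infty$. Then
\begin{equation*}
\frac{m-2}{2\pi n}\Big(\int\mu\Big)h^{m-2}f(\cdot,h)\longrightarrow W(\cdot,h)
\end{equation*}
in $C^2(E)$, uniformly in $h\in J$. By stability, for large $n$ the above description of the candidates in $E$ holds for $f$. Outside $E$, every term of $f$ has a negative radial derivative, so there are no further candidates. This gives (a) and (b), and the first part of (c). Since $f$ is positive and tends to zero at infinity, it has a global maximizer. The comparison of values in the second region shows that it is the maximizer in (c).
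\end{proof}

\section{Particular Configurations}
\label{examples}

We apply Theorem \ref{thm-linear} to the three types of array that were simulated in \cite{NM}.

\subsection{Lattice configurations}

For any $n$-point subset of $\ell\mathbb{Z}^2$, and any fixed $h$, the number of maximizers is $O(n)$. This order cannot be lowered, since $n$ sufficiently distant lattice points produce at least $n$ maximizers.

The local bound must also grow with $h/\ell$. Each term of (\ref{f}) is a positive mixture of Gaussians, so the sum over the whole lattice has positive Fourier coefficients. Every lattice point is thus a strict maximizer of that sum. The sums over large finite pieces converge to it locally uniformly. For $h\ge\ell$ they therefore have at least $c(h/\ell)^2$ maximizers within distance $h$ of a central source. So the best exponent in the local bound of Theorem \ref{thm-linear} lies between $2$ and $208$.

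\subsection{Circular and random configurations}

For $n\ge2$ equally spaced points on a circle we have $L/\ell\le n$. For $n$ independent uniform points in a unit square, a union bound gives separation $n^{-2}$ with probability at least $1-2n^{-2}$. In both cases Corollary \ref{cor-all} bounds $M(h)$ by a polynomial in $n$, simultaneously for all heights. This includes the heights at which degenerate bifurcations occur.

\section{Conclusion}
\label{concl}

We have addressed both parts of Problem \ref{prob}. For a given LED spacing and transmitting distance, the largest possible number of maximizers grows exactly linearly with the number of LEDs, and the coefficient is at most polynomial in $h/\ell$. As a function of the distance, the number of maximizers obeys no general rule on a compact range, and the branches can be braided at will. In particular, the heights with a unique local maximizer need not form a half-line, and they can have arbitrarily many components.

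Two questions are not settled here. The first is whether $M(h)\le C(m)\,n$ holds with no separation assumption; our proof uses separation to ensure that at most two terms of $F$ are large at once. The second is how many sources are needed to realize a given diagram. The proof of Theorem \ref{thm-universal} gives no useful estimate of this number, and it confines the prescribed branches to a thin vertical cylinder.

\end{document}
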